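\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\ropt}{r_{\rm opt}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Optimal linear rates and finite termination of frugal splitting methods with deviations on classes of affine inclusions}}
\author{Claude}
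\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting methods with deviations allow an arbitrary rule, such as a neural network, to perturb each iteration within a safeguard governed by a factor $\xi\in(0,1)$. We ask how fast the best such rule can converge on a given problem. For finite-dimensional affine inclusions and constant parameters, we prove a pseudospectral lower bound on the linear rate from the worst starting point, and we show that it is exact for three classes of instances. For resolvent splittings whose underlying operator is an isometry, such as Douglas--Rachford splitting on two subspaces, the answer is explicit. The optimal rate is determined by the first gap of ratio at least $(1+\sqrt\xi)/(1-\sqrt\xi)$ in a list of singular values, which for subspaces are scaled sines of principal angles. If there is no such gap, admissible deviations terminate the method exactly from every starting point. When the ratios stay a fixed distance below the threshold, termination takes the same order of steps as the plain method needs to halve its error, independently of the dimension. These results also hold locally for polyhedral problems, including linear programs, at nondegenerate fixed points.
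\end{abstract}

\section{Introduction}
Let $\cH$ be a finite-dimensional real Hilbert space. We consider the problem of finding $x\in\cH$ with
\begin{equation}\label{problem}
0\in\sum_{i=1}^nF_i(x)+\sum_{j=1}^mB_j(x),
\end{equation}
where $n\ge2$, $m\ge0$, each $F_i$ is maximally monotone and each $B_j$ is $\frac1{L_j}$-cocoercive. We assume that a solution exists.

Frugal splitting methods use each resolvent and each forward operator once per iteration. Their theory was developed in \cite{Ryu,MT,MBG,BCN}, and \AA kerman et al.\ \cite{ACGN} gave a matrix parametrization of the averaged methods with minimal lifting. Deviations were introduced by Banert et al.\ \cite{BROA} and Sadeghi et al.\ \cite{SBG1}. They shift the points at which the operators are evaluated. Their direction is free, and their squared norm may not exceed a fraction $\xi$ of a computable budget. Fu et al.\ \cite{Fu} added deviations to the whole family of \cite{ACGN} and proved convergence for every admissible choice. In their experiments, learned deviations helped noticeably in one case and very little in another.

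The purpose of deviations is speed, so one would like to know what a perfectly trained rule can achieve on a given problem. The results we know of do not say. Linear convergence of all admissible runs under metric subregularity is proved in \cite{SBG1}, but this is a guarantee against bad deviations. A particular momentum rule is proposed in \cite{SBG2} and observed to be much faster than the plain method on a planar skew problem. Martin and Belgioioso \cite{MB} study learned perturbations that are summable, which is a different constraint. Exact rates are known without deviations. For example, the rate of Douglas--Rachford splitting on two subspaces is the cosine of the Friedrichs angle \cite{BBNPW}, and the same holds locally for nondegenerate polyhedral problems \cite{LFP}.

In this work we study the \emph{optimal rate} $\ropt$: the best linear rate over all admissible deviations, from the worst starting point. We take constant parameters and affine operators, and prove the following.
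\begin{itemize}
\item[(1)] For every method in the framework of \cite{Fu}, $\ropt\ge r_*$, where $r_*$ is read off from a transfer function (Theorem \ref{barrier}).
\item[(2)] Suppose that $m=0$ and that the underlying nonexpansive operator is an isometry. Then $\ropt=r_*$, and there is a closed formula (Theorem \ref{gap}). For unrelaxed Douglas--Rachford splitting on two subspaces it reads as follows. Let $s_1<\dots<s_\ell$ be the distinct nonzero sines of the principal angles, put $s_{\ell+1}=1$ and $\rho=\sqrt\xi$, and let $j$ be the first index with
\[
\frac{s_{j+1}}{s_j}\ge\frac{1+\rho}{1-\rho}.
\]
Then $\ropt$ is the larger root of $r^2-(1+\rho)(1-s_j^2)^{1/2}r+\rho$. If there is no such index, the method can be terminated exactly from every starting point. For fixed $\xi$ and ratios bounded away from the threshold, this takes $\Theta(s_1^{-2})$ steps from the worst starting point, in every dimension.
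\item[(3)] The equality $\ropt=r_*$ also holds, with forward operators allowed, in two further cases (Theorem \ref{general}). One is a condition on the real axis, which is satisfied for small $\xi$ if the plain iteration has a simple, positive, strictly dominant eigenvalue. The other covers every affine instance, provided that at least four problems with the same linear part are solved under one safeguard.
\end{itemize}
Thus the rate with deviations need not be governed by the Friedrichs angle, and an arbitrarily small safeguard can turn arbitrarily slow linear convergence into finite termination. The optimal rules use the linear part of the instance. They describe the limit of what can be learned, and we do not propose them as cheap solvers. For affine instances outside the classes in (2) and (3), we prove only the lower bound.

Several ideas come from other fields. The set behind $r_*$ is a spectral value set in the sense of \cite{HP}, and $\ropt$ is analogous to the stabilization radius of \cite{JM}. Intervals of attainable exponents are familiar from bilinear control \cite{CK}. The weighted Parseval argument in (1) is of the kind used for spectral gap conditions for inertial manifolds \cite{Mik}. Passing a solution from one eigenspace to the next, in order to produce very fast decay when gaps are absent, appears in \cite{EKZ}. Here such transfers must respect the safeguard at every step, and they must work all the way down to the lower bound.

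Section 2 collects the notation and the basic inequality. Section 3 contains the main results, and Section 4 works out examples.

\section{Preliminaries}
A real matrix acts on a power of $\cH$ through its Kronecker product with $\Id$. Real linear maps are extended to complexifications when needed. We write $J_F=(\Id+F)^{-1}$, $L=\diag(L_1,\dots,L_m)$ and $e_n=(1,\dots,1)^\top\in\mathbb R^n$. The following conditions are those of \cite{Fu}, where our $L$ is denoted by $L^{-1}$.

\begin{asm}\label{asm}
Let $\theta>0$. The matrices $M\in\mathbb R^{n\times(n-1)}$, $S\in\mathbb R^{n\times n}$ and $C,Q^\top\in\mathbb R^{n\times m}$ satisfy:
\begin{itemize}
\item[(a)] $\ker M^\top=\mathbb Re_n$.
\item[(b)] $C^\top e_n=Qe_n=e_m$, and the pair is causal: $C_{ij}Q_{jh}\neq0$ only if $h<i$.
\item[(c)] $S$ is symmetric, $e_n^\top Se_n=0$, and
$S\succeq MM^\top+\frac12(1+\frac1\theta)(C^\top-Q)^\top L(C^\top-Q)$.
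\end{itemize}
\end{asm}

Put $d_i=2/S_{ii}$. Given $y\in\cH^{n-1}$ and $u\in\cH^m$, compute successively
\begin{equation}\label{sweep}
x_i=J_{d_iF_i}\Big(d_i\Big[(My)_i-\sum_{h<i}S_{ih}x_h-\sum_{j=1}^mC_{ij}B_j\big((Qx)_j+u_j\big)\Big]\Big)
\end{equation}
for $i=1,\dots,n$, and set $G(y,u)=M^\top x$. We call the zeros of $G(\cdot,0)$ \emph{fixed points}. They exist, and at each of them all $x_i$ equal one solution of \eqref{problem}; see \cite[Lemma 3.1]{Fu}. The next lemma is the computation behind \cite[Lemma 3.2]{Fu}.

\begin{lem}\label{basic}
Let $\Delta y$, $\Delta u$ and $\Delta g$ be the differences of two inputs of $G$ and of the corresponding values. Then
\begin{equation}\label{coco}
\langle\Delta g,\Delta y\rangle\ge\tfrac12\|\Delta g\|^2-\tfrac{1+\theta}4\|L^{1/2}\Delta u\|^2 .
\end{equation}
Equality holds if $m=0$, $S=MM^\top$ and the monotonicity inequality of each $F_i$ is an equality at the two points involved.
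\end{lem}
\begin{proof}
Let $H$ be the lower triangular matrix with $H+H^\top=S$, and let $b_j=B_j((Qx)_j+u_j)$. Then \eqref{sweep} says that $(My-Cb-Hx)_i\in F_i(x_i)$. Monotonicity gives
\[
\langle\Delta g,\Delta y\rangle\ge\tfrac12\langle\Delta x,S\Delta x\rangle+\langle C^\top\Delta x,\Delta b\rangle .
\]
With $t=(C^\top-Q)\Delta x$, cocoercivity and Young's inequality give
\begin{align*}
\langle C^\top\Delta x,\Delta b\rangle
&\ge\langle t-\Delta u,\Delta b\rangle+\|L^{-1/2}\Delta b\|^2
\ge-\tfrac14\|L^{1/2}(t-\Delta u)\|^2\\
&\ge-\tfrac14(1+\tfrac1\theta)\|L^{1/2}t\|^2-\tfrac{1+\theta}4\|L^{1/2}\Delta u\|^2 .
\end{align*}
Now use Assumption \ref{asm}(c). The equality case follows from the first display.
\end{proof}

\section{Main results}
We first write the method as a constrained linear system. We then prove the lower bound and construct deviations that match it. Throughout, Assumption \ref{asm} holds, $\gamma,\xi\in(0,1)$ are fixed, and
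\[
\rho=\sqrt\xi,\qquad K=\frac{1+\rho}{1-\rho},\qquad\kappa=\sqrt{\frac{\gamma}{1-\gamma}} .
\]

\subsection{Algorithm}
The following is \cite[Algorithm 3.1]{Fu} with constant parameters.

\begin{alg}\label{algo}
Take $z^0\in\cH^{n-1}$, $v^0=0$ and $u^0=0$. For $k=0,1,\dots$, compute
\[
g^k=G(z^k+v^k,u^k),\qquad z^{k+1}=z^k-\gamma g^k,\qquad p^k=\kappa\big(v^k-(1-\gamma)g^k\big),
\]
and choose $v^{k+1}\in\cH^{n-1}$ and $u^{k+1}\in\cH^m$ subject to
\begin{equation}\label{safe}
\|w^{k+1}\|\le\rho\|p^k\|,\qquad\text{where }
w^k=\Big(\kappa v^k,\sqrt{\tfrac{\gamma(1+\theta)}2}\,L^{1/2}u^k\Big).
\end{equation}
\end{alg}

Here $\|p^k\|$ is the budget denoted by $l_k$ in \cite{Fu}. A \emph{run} is any sequence produced by Algorithm \ref{algo}. It is \emph{plain} if all deviations vanish. It \emph{terminates in $N$ steps} if $z^N$ is a fixed point and $w^k=0$ for $k\ge N$. For every fixed point $\bar z$, expanding the squares and using \eqref{coco} gives
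\begin{equation}\label{energy}
\|z^{k+1}-\bar z\|^2+\|p^k\|^2\le\|z^k-\bar z\|^2+\|w^k\|^2 .
\end{equation}

We call an instance \emph{affine} if $G$ is affine. This holds whenever the graphs of all $F_i$ and $B_j$ are affine subspaces. For such an instance, move the origin to the fixed point nearest to $z^0$, and write $G(y,u)=G_0y+G_1u$. We exclude the trivial case $G_0=0$.

By \eqref{coco}, $T=\Id-G_0$ is nonexpansive. Adding arbitrary elements of $\ker G_0$ to $\Delta y$ in \eqref{coco} shows that all values of $G$ are orthogonal to $\ker G_0$. Hence all $g^k$ and $z^k$ lie in
$E=\range G_0=(\ker G_0)^\perp$, and $\|z^k\|$ is the distance to the set of fixed points. The algorithm becomes
\begin{equation}\label{system}
z^{k+1}=\cA z^k+\cB w^k,\qquad p^k=\cC z^k+\cD w^k ,
\end{equation}
where $\cA=(\Id-\gamma G_0)|_E$, $\cC=-\kappa(1-\gamma)G_0|_E$, and, for $w$ formed from $(v,u)$ as in \eqref{safe},
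\[
\cB w=-\gamma G(v,u),\qquad\cD w=\kappa\big(v-(1-\gamma)G(v,u)\big).
\]
The map $\cC$ is injective, and $\cB$ maps onto $E$. We denote a linear right inverse of $\cB$ by $\cB^\dagger$. The spectral radius $q<1$ of $\cA$ is the rate of the plain method.

\begin{dfn}
The \emph{optimal rate} of an affine instance is
\[
\ropt=\sup_{z^0\in E}\ \inf_{\text{runs from }z^0}\ \limsup_{k\to\infty}\|z^k\|^{1/k}.
\]
With $\Phi(\lambda)=\cD+\cC(\lambda\Id-\cA)^{-1}\cB$, the \emph{critical radius} is
\begin{equation}\label{rstar}
r_*=\max\Big\{r\in(0,q):\ \rho\max_{|\lambda|=r}\|\Phi(\lambda)\|\le r\Big\},
\end{equation}
and $r_*=0$ if this set is empty.
\end{dfn}

Since $\cB$ is onto and $\cC$ is injective, $\|\Phi(\lambda)\|$ tends to infinity at each eigenvalue of $\cA$. We give it the value $\infty$ there. In particular, the maximum in \eqref{rstar} is attained when the set is nonempty.

\subsection{A lower bound for every affine instance}
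For a solution of \eqref{system}, which need not satisfy \eqref{safe}, define the slack
$\sigma_k=\xi\|p^k\|^2-\|w^{k+1}\|^2$.

\begin{lem}\label{parseval}
Let $r>0$ and suppose that $\rho\|\Phi(\lambda)\|\le r$ for $|\lambda|=r$. Let $(z^k,w^k)_{k\in\mathbb Z}$ solve \eqref{system}, with $\sum_kr^{-k}(\|z^k\|+\|w^k\|)<\infty$. Then
\[
\sum_{k\in\mathbb Z}r^{-2k}\sigma_k\le-\delta\sum_{k\in\mathbb Z}r^{-2k}\big(\|z^k\|^2+\|w^k\|^2\big)
\]
with $\delta=0$. If the hypothesis on $\Phi$ is strict, the inequality holds with some $\delta>0$ independent of the solution.
\end{lem}
\begin{proof}
On $|\lambda|=r$, put $\hat z(\lambda)=\sum_kz^k\lambda^{-k}$, and define $\hat w$ and $\hat p$ likewise. Then $\hat z=(\lambda\Id-\cA)^{-1}\cB\hat w$ and $\hat p=\Phi\hat w$. By Parseval's identity, the left-hand side is the mean of $\xi\|\Phi\hat w\|^2-r^2\|\hat w\|^2$ over the circle. Both claims follow, since the resolvent of $\cA$ is bounded there.
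\end{proof}

\begin{theorem}\label{barrier}
Every affine instance satisfies $\ropt\ge r_*$. More precisely, if $r_*>0$, there are a nonempty open cone in $E\setminus\{0\}$ and a constant $c>0$ such that every run starting in this cone satisfies
\[
\|z^N\|\ge c\,r_*^N\|z^0\|\qquad\text{for all }N\ge1 .
\]
\end{theorem}
\begin{proof}
Put $r=r_*<q$. Choose an eigenvalue $\lambda_0$ of $\cA$ with $|\lambda_0|=q$ and an eigenvector $e$ with $\re e\ne0$. Let $\tilde z^k=\re(\lambda_0^ke)$. Since $\cA^2\tilde z^{-2}=\re e$, the number $\eta=\frac\xi2\|\cC\tilde z^{-2}\|^2$ is positive. Consider a run whose starting point lies in the bounded open set
\[
\big\{z\in E:\ \|\cB^\dagger(z-\tilde z^0)\|^2<\eta\big\}.
\]
We extend it to the past by $z^k=\tilde z^k$ for $k\le-1$, $w^k=0$ for $k\le-2$, and $w^{-1}=\cB^\dagger(z^0-\tilde z^0)$. We also cut it off at time $N$: replace $w^N$ by $-\cB^\dagger\cA z^N$, and set $z^k=0$ and $w^k=0$ for $k>N$.

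The resulting sequence solves \eqref{system} on $\mathbb Z$, and Lemma \ref{parseval} applies because $r<q$. Its slacks satisfy $\sigma_{-2}\ge\eta$ and $\sigma_{N-1}\ge-\|\cB^\dagger\cA z^N\|^2$. All other slacks are nonnegative, either by \eqref{safe} or because the next deviation is zero. Therefore
\[
r^4\eta\le r^{-2(N-1)}\|\cB^\dagger\cA z^N\|^2 .
\]
This proves the bound on the open set above. Positive multiples of runs are runs, so it holds on the cone generated by that set.
\end{proof}

\begin{rem}
Let $x^k$ be the vector computed in \eqref{sweep} at step $k$. If $x^k$ converges linearly, then $z^k=\gamma\sum_{i\ge k}M^\top x^i$. Hence, for starting points in the cone, the asymptotic linear rate of $x^k$ is also at least $r_*$. This does not exclude that an isolated $x^k$ is very accurate.
\end{rem}

\subsection{Exact rates for conservative instances}
We call an affine instance \emph{conservative} if $m=0$ and $T$ is orthogonal. By Lemma \ref{basic}, this holds if $m=0$, $S=MM^\top$, and each $F_i$ is the sum of a constant, a skew linear map and the normal cone of an affine subspace. For a conservative instance, let
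\[
0<s_1<\dots<s_\ell\le1
\]
be the distinct nonzero singular values of $\sqrt{\gamma(1-\gamma)}\,G_0$, and put $s_{\ell+1}=1$. For $s\in[0,1]$ write $c(s)=\sqrt{1-s^2}$.

\begin{lem}\label{normal}
For a conservative instance, $E$ is an orthogonal sum of lines and planes which decouple \eqref{system}. On each of them, after isometric changes of variables depending on $k$, the system reads
\begin{equation}\label{rot}
a_{k+1}=c\,a_k-s\,\tau_k,\qquad\pi_k=s\,a_k+c\,\tau_k ,
\end{equation}
where $s\in\{s_1,\dots,s_\ell\}$, $c=c(s)$, and $a,\tau,\pi$ represent $z,w,p$. Moreover $q=c(s_1)$, and for $0<r<1$,
\begin{equation}\label{phinorm}
\max_{|\lambda|=r}\|\Phi(\lambda)\|=\max_{1\le i\le\ell}\frac{1-c(s_i)r}{|r-c(s_i)|}.
\end{equation}
\end{lem}
\begin{proof}
Decompose $E$ into lines on which $T=\zeta=-1$ and planes, identified with $\mathbb C$, on which $T$ is multiplication by a unimodular $\zeta\ne1$. On such a block, the matrix of $(z^k,w^k)\mapsto(z^{k+1},p^k)$ is $I-(1-\zeta)ff^\top$ with $f=(\sqrt\gamma,\sqrt{1-\gamma})^\top$. It is unitary, and its off-diagonal entries have modulus $s=\sqrt{\gamma(1-\gamma)}\,|1-\zeta|$. So it has the form
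\[
\begin{pmatrix}c\,\omega&-s\,\omega\omega'\\ s\,\omega''&c\,\omega'\omega''\end{pmatrix}
\]
with unimodular $\omega,\omega',\omega''$, which are real on a line. The substitution $z^k=\omega^ka_k$, $\omega'w^k=\omega^k\tau_k$, $p^k=\omega^k\omega''\pi_k$ gives \eqref{rot}.

On this block $|\Phi(\lambda)|=|1-c\mu|/|\mu-c|$ with $\mu=\lambda/\omega$. The conjugate eigenvalue has the same $s$. Since
\[
|1-c\mu|^2-|\mu-c|^2=s^2(1-|\mu|^2),
\]
the maximum over $|\mu|=r$ is attained at $\mu=r$ and exceeds $1$. On $\ker G_0$ we have $\Phi=\Id$. This proves \eqref{phinorm}.
\end{proof}

We call $s$ the \emph{level} of the block. In the constructions below we rotate each plane so that $a_0$ is real, use real $\tau_k$, and put no deviation in $\ker G_0$. The blocks interact only through \eqref{safe}, which becomes $\sum|\tau_{k+1}|^2\le\rho^2\sum|\pi_k|^2$ with sums over all blocks.

For $s\in[0,1]$, let $R(s)$ be the positive solution of
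\[
R-\rho/R=(1-\rho)\,c(s).
\]
The function $R$ decreases from $1$ to $\sqrt\rho$, and $R(s)\ge c(s)$. Since $d\log R/dc=(1-\rho)/(R+\rho/R)\ge1/K$, we have
\begin{equation}\label{logR}
\log R(s)-\log R(t)\ge\frac{t^2-s^2}{2K}\qquad(0\le s\le t\le1).
\end{equation}
Two rules on a single block will be used. Under the \emph{slow rule} $\tau_{k+1}=-\rho\pi_k$, the eigenvalues of the map $(a_k,\tau_k)\mapsto(a_{k+1},\tau_{k+1})$ are $R(s)$ and $-\rho/R(s)$. Under the \emph{fast rule} $\tau_{k+1}=\rho\pi_k$, the characteristic polynomial is
\begin{equation}\label{char}
\lambda^2-(1+\rho)c(s)\lambda+\rho .
\end{equation}
If $Ks\le1$, its roots are $R(Ks)$ and $\rho/R(Ks)$, because
\[
(1-\rho)^2(1-K^2s^2)+4\rho=(1+\rho)^2c(s)^2 .
\]
If $Ks>1$, its roots are nonreal and have modulus $\sqrt\rho$. So a block of level $s'<\min\{1,Ks\}$ under the slow rule outlives a block of level $s$ under the fast rule. The next lemma uses this to move the whole error to a higher level.

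\begin{lem}\label{transfer}
Let $1<K_0<K_1<K$. Suppose that $K_1s\le1$, that some block has level $s'\in[s,K_0s]$, and that $z^0$ vanishes on all blocks of level less than $s$. Then a run of at most $C_0s^{-2}$ steps reaches a state with zero deviation in which $z$ is supported on that one block. The constant $C_0$ depends only on $\xi$, $K_0$ and $K_1$.
\end{lem}
\begin{proof}
The constants in $\lesssim$ and $\gtrsim$ depend only on $\xi,K_0,K_1$. Put $K_2=(K_1+K)/2$, and let $\tilde\rho\in(0,\rho)$ satisfy $K_2=(1+\tilde\rho)/(1-\tilde\rho)$. Let $\tilde R$ be the function $R$ formed with $\tilde\rho$. Set
\[
h=\lceil s^{-2}\rceil,\qquad c'=c(s'),\qquad\alpha=\tilde R(K_1s),\qquad\beta=\tilde R(s').
\]
We have $s'\le K_0/K_1<1$ and $hs'^2\le2K_0^2$. Together with \eqref{logR} for $\tilde R$, this gives
\begin{equation}\label{consts}
\beta^h\ge(c')^h\gtrsim1,\qquad1-\tilde\rho/\beta^2\gtrsim1,\qquad\log(\beta/\alpha)\gtrsim s^2 .
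\end{equation}
Write $(a'_k,\tau'_k,\pi'_k)$ for the distinguished block, and assume without loss of generality that $a'_0\ge0$. Collect all other blocks of level at least $s$ in vectors $(a_k,\tau_k,\pi_k)$. The blocks of lower level are left at zero.

\emph{Step 1: feeding the distinguished block.} Use
\[
\tau_{k+1}=\tilde\rho\,\pi_k,\qquad\tau'_{k+1}=-\tilde\rho\,\pi'_k-(\rho-\tilde\rho)\|\pi_k\| .
\]
By the triangle inequality, this satisfies \eqref{safe}. From \eqref{rot} we get $s'\pi'_k=a'_k-c'a'_{k+1}$, and therefore
\[
a'_{k+2}=(1-\tilde\rho)c'a'_{k+1}+\tilde\rho\,a'_k+(\rho-\tilde\rho)s'\|\pi_k\|,\qquad a'_1=c'a'_0\ge0 .
\]
The coefficients are nonnegative. By \eqref{consts}, the fundamental solution of this recurrence satisfies
\[
\frac{\beta^i-(-\tilde\rho/\beta)^i}{\beta+\tilde\rho/\beta}\gtrsim\beta^i\qquad(i\ge1).
\]
Hence $a'_N\gtrsim s\beta^N\sum_{k=0}^h\|\pi_k\|$ for $N\ge h+2$.

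The quantity $\mathcal E_k=(\|a_k\|^2+\|\tau_k\|^2)^{1/2}$ is nonincreasing, since \eqref{rot} is a rotation and $\tilde\rho<1$. For $k\ge1$ we have $s\|a_k\|\le\|\pi_k\|+\|\tau_k\|$ and $\|\tau_k\|\le\|\pi_{k-1}\|$. Thus $s\mathcal E_k\le\|\pi_k\|+2\|\pi_{k-1}\|$. Summing gives $hs\mathcal E_h\le3\sum_{k=0}^h\|\pi_k\|$, and so
\begin{equation}\label{seed}
a'_N\gtrsim\beta^N\mathcal E_h\qquad(N\ge h+2).
\end{equation}

\emph{Step 2: decay of the other blocks.} Each of them evolves by a $2\times2$ matrix $P$ with $\|P\|\le1$. If its level is $t\ge s$, then by \eqref{char} with $\tilde\rho$ the eigenvalues satisfy
\[
|\lambda_2|\le\sqrt{\tilde\rho}\le|\lambda_1|=\tilde R(\min\{1,K_2t\})\le\alpha .
\]
The identity $P^i=\lambda_2^iI+(P-\lambda_2I)\sum_{l=0}^{i-1}\lambda_1^{i-1-l}\lambda_2^l$ yields, for $i\ge1$,
\[
\|P^i\|\lesssim\alpha^i\sum_{l=0}^{i-1}\big(\sqrt{\tilde\rho}/\alpha\big)^l\lesssim(1+is^2)\alpha^i .
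\]
Indeed, the sum is bounded by a constant if $K_1s\le\frac12$, and by $i\le4K_1^2is^2$ otherwise. Take $N=(\Lambda+1)h$ with an integer $\Lambda\ge2$. By \eqref{consts} and \eqref{seed},
\[
\|a_N\|\lesssim\Lambda\alpha^{\Lambda h}\mathcal E_h\lesssim\Lambda(\alpha/\beta)^{\Lambda h}a'_N .
\]
Since $h\log(\beta/\alpha)\gtrsim1$ and $(c')^h\gtrsim1$, we can fix $\Lambda$, depending only on $\xi,K_0,K_1$, such that
\begin{equation}\label{dominate}
\|a_N\|\le\rho\,(c')^ha'_N .
\end{equation}

\emph{Step 3: removing the other blocks.} At time $N$ use the zero deviation instead, and keep $\tau'_k=0$ from then on. Let $\Sigma$ and $\Gamma$ be the diagonal matrices of the levels $t$ of the other blocks and of the numbers $c(t)$. For $i=1,\dots,h$ choose
\[
\tau_{N+i}=h^{-1}\Sigma^{-1}\Gamma^{i+1}a_N .
\]
Induction gives $a_{N+i+1}=(1-i/h)\Gamma^{i+1}a_N$, which vanishes for $i=h$. These deviations are admissible, because \eqref{dominate} implies
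\[
\|\tau_{N+i}\|\le s\|a_N\|\le\rho s'(c')^{i-1}a'_N=\rho|\pi'_{N+i-1}| .
\]
Finish with the zero deviation. The number of steps is $(\Lambda+2)h+1$.
\end{proof}

\begin{theorem}\label{gap}
For every conservative instance, $\ropt=r_*$, and the following assertions hold.
\begin{itemize}
\item[{\rm(i)}] Suppose that $s_{j+1}\ge Ks_j$ for some $j\in\{1,\dots,\ell\}$, and let $j$ be the least such index. Then
\[
\ropt=R(Ks_j)=\frac{(1+\rho)c(s_j)+\sqrt{(1+\rho)^2c(s_j)^2-4\rho}}2 ,
\]
and from every starting point some run has rate at most $\ropt$.
\item[{\rm(ii)}] Otherwise, choose $K_0\in(1,K)$ with $s_{i+1}\le K_0s_i$ for $i=1,\dots,\ell$. From every starting point some run terminates in at most $C_1s_1^{-2}$ steps, where $C_1$ depends only on $\xi$ and $K_0$.
\item[{\rm(iii)}] There is a starting point from which no run terminates in fewer than $(1-\xi)s_1^{-2}$ steps.
\end{itemize}
\end{theorem}
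\begin{proof}
(i) Let $r=R(Ks_j)$ and $c_i=c(s_i)$. For $i\le j$ we have $\sqrt\rho\le r\le R(Ks_i)$. So $r$ lies between the roots of \eqref{char} with $s=s_i$, which means that
\[
\rho(1-c_ir)\le r(c_i-r).
\]
In particular $r<c_1=q$. For $j<i\le\ell$ we have $r\ge R(s_i)$, which means that
\[
\rho(1-c_ir)\le r(r-c_i).
\]
By \eqref{phinorm} and Theorem \ref{barrier}, $r\le r_*\le\ropt$.

Conversely, choose $1<K_0<K_1<K$ with $s_{i+1}\le K_0s_i$ for all $i<j$. For these indices $K_1s_i\le Ks_j\le1$. Applying Lemma \ref{transfer} $j-1$ times removes all blocks of level less than $s_j$. The fast rule on the remaining blocks then has rate at most $R(Ks_j)$.

(ii) Put $K_1=(K_0+K)/2$ and start with $s=s_1$. While $K_1s\le1$, apply Lemma \ref{transfer} with $s'$ the largest level not exceeding $K_0s$, and replace $s$ by $s'$. We have $s'>s$, because $K_0s<1=s_{\ell+1}$ and consecutive ratios are at most $K_0$. By the maximality of $s'$, two consecutive transfers multiply $s$ by more than $K_0$. All transfers together therefore take at most $2C_0s_1^{-2}/(1-K_0^{-2})$ steps.

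After that, every nonzero block has level $t>1/K_1$. Treat each of them separately with the fast rule, starting from $a_0>0$ and $\tau_0=0$. By \eqref{char}, $a_k$ is a multiple of $\rho^{k/2}\cos(k\psi+\psi_0)$, where $\psi\in(0,\pi/2]$ and
\[
\cos\psi=\frac{(1+\rho)c(t)}{2\sqrt\rho}\le\frac{c(1/K_1)}{c(1/K)}<1 .
\]
So there is a first $k$ with $a_{k+1}\le0$, and it is bounded in terms of $\xi$ and $K_0$. Replace $\tau_k$ by $c(t)a_k/t\in[0,\tau_k]$, and use zero deviations afterwards. Then $a_{k+1}=0$. Each block respects its own share of \eqref{safe}, so the run is admissible and terminates. Hence $\ropt=0$, and $r_*=0$ by Theorem \ref{barrier}.

(iii) Start from a unit vector in a block of level $s_1$. Summing \eqref{energy} and using \eqref{safe} gives $\sum_k\|w^k\|^2\le\xi/(1-\xi)$. If $a_N=0$ on this block, then $c_1^N\le s_1\sum_{k<N}|\tau_k|$ by \eqref{rot}. Hence
\[
1-Ns_1^2\le c_1^{2N}\le Ns_1^2\,\frac{\xi}{1-\xi},
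\]
which is the claim.
\end{proof}

\begin{rem}
(1) For conservative instances, $\ropt$ is either $0$ or at least $\xi^{1/4}$. It jumps when $K$ passes the ratio of the first gap. For fixed $\xi$ and small $s_j$ we have $1-\ropt\sim Ks_j^2/2$, whereas $1-q\sim s_1^2/2$.

(2) For $\gamma=\frac12$, the rule $v^{k+1}=\rho(v^k-\frac12g^k)$ is the constant momentum rule of \cite[Section 3.1]{SBG2}. It has the rate $R(\min\{1,Ks_1\})$ of the fast rule. On a conservative instance it is therefore optimal among all admissible rules if and only if $s_2\ge Ks_1$.
\end{rem}

\subsection{Exact rates beyond conservative instances}
We now allow forward operators and an arbitrary nonexpansive $T$. A \emph{state} is a pair $X=(z,w)$ with $z\in E$. One admissible step leads from $X$ to any $(\cA z+\cB w,w')$ with $\|w'\|\le\rho\|\cC z+\cD w\|$.

\begin{dfn}
A \emph{mode} is a pair $(\lambda,X)$, where $\lambda\in\mathbb C$ and $X=(z,w)$ is a complexified state, such that
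\[
\cA z+\cB w=\lambda z,\qquad|\lambda|\|w\|<\rho\|\cC z+\cD w\| .
\]
Its \emph{modulus} is $|\lambda|$. It is \emph{real} if $X$ is real and $\lambda\ge0$.
\end{dfn}

Modes exist for every modulus $r\in(r_*,q]$. If an eigenvalue of $\cA$ has modulus $r$, take an eigenvector and $w=0$. Otherwise, take $\lambda$ and $w$ with $|\lambda|=r$ and $\rho\|\Phi(\lambda)w\|>r\|w\|$, and put $z=(\lambda\Id-\cA)^{-1}\cB w$. Also, if $(\lambda,X)$ is a mode, then so is $(\mu,X(\mu))$ for all $\mu$ near $\lambda$, where
\begin{equation}\label{section}
X(\mu)=\big(z,\ w+(\mu-\lambda)\cB^\dagger z\big).
\end{equation}

\begin{lem}\label{lock}
Let $X_0\to X_1\to X_2$ be two steps between real states in which \eqref{safe} is strict. Then every state near $X_0$ can be steered in two admissible steps to every state near $X_2$. If $X_1=X_2=0$ and the first step is strict, every state near $X_0$ can be steered to $0$.
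\end{lem}
\begin{proof}
Let $X_1=(z_1,w_1)$. To go from $(z,w)$ to $(z'',w'')$, pass through
\[
z'=\cA z+\cB w,\qquad w'=w_1+\cB^\dagger(z''-\cA z'-\cB w_1).
\]
This state depends continuously on the endpoints, and it equals $X_1$ when they are $X_0$ and $X_2$. So strict inequalities persist. A step to $0$ needs no budget.
\end{proof}

An affine instance is \emph{$\nu$-fold} if $\cH=\cH_0^\nu$ and the linear part of $G$ acts separately and identically on the $\nu$ factors. This arises when $\nu$ affine problems that differ only in their constant terms are solved together. The numbers $q$ and $r_*$ are then those of a single factor.

\begin{theorem}\label{general}
Suppose that an affine instance satisfies one of the following conditions:
\begin{itemize}
\item[{\rm(a)}] $q$ is an eigenvalue of $\cA$, and $\rho\|\Phi(r)\|>r$ for all real $r\in(r_*,q)$;
\item[{\rm(b)}] the instance is $\nu$-fold with $\nu\ge4$.
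\end{itemize}
Then $\ropt=r_*$. Moreover, a terminating run exists from every starting point if and only if $r_*=0$.
\end{theorem}
\begin{proof}
If $q=0$, the plain run terminates. So let $q>0$ and $z^0\ne0$. By Theorem \ref{barrier}, it is enough to construct runs whose rates are arbitrarily close to $r_*$, and a terminating run if $r_*=0$.

In case (a) we use only real modes. By assumption they exist for all moduli in $(r_*,q]$. Two states are called equivalent if they differ by a nonzero real factor.

In case (b) we use the modes of one factor. A complex state $X$ of that factor is identified with the real state $(\re X,\im X,0,\dots,0)$. Two states are called equivalent if they differ by a nonzero real factor and an orthogonal $\nu\times\nu$ matrix acting on the factors. In particular, all nonzero complex multiples of $X$ are equivalent.

In both cases these transformations preserve admissible steps. We say that a mode $(\lambda,X)$ is \emph{reached} when a state equivalent to $X$ is reached. The run can then follow $\lambda^kX$, up to equivalence, and its rate is at most $|\lambda|$. If $\lambda\neq0$, Lemma \ref{lock} applies to $X\to\lambda X\to\lambda^2X$ and gives:
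\begin{itemize}
\item[($*$)] from every state near $X$ one can reach every mode near $(\lambda,X)$.
\end{itemize}

\emph{Step 1: some mode can be reached.} Let $e$ be a unit eigenvector of $\cA$ with eigenvalue $\lambda_0$ of modulus $q$. In case (a) take $\lambda_0=q$ and $e$ real. In case (b) work in the first two factors, regarded as one complex factor, and use no deviations in the others. For $k\ge1$ use
\[
w^k=\varepsilon\lambda_0\cB^\dagger ee^*z^k ,
\]
where $e^*$ is the conjugate transpose. For small $\varepsilon>0$, we have $\|w^{k+1}\|=O(\varepsilon)\|z^k\|$. Since $\cC$ is injective, $\|p^k\|$ is at least a fixed multiple of $\|z^k\|$. So \eqref{safe} holds, strictly when $z^k\ne0$.

The closed-loop matrix $\cA+\varepsilon\lambda_0ee^*$ has the simple eigenvalue $\lambda_1=(1+\varepsilon)\lambda_0$ with eigenvector $e$. All other eigenvalues have modulus at most $q$. As $\cB$ is onto, an arbitrarily small change of $w^1$ ensures that $z^2$ has a nonzero spectral component along $e$. Up to equivalence, the states then converge to $(e,\varepsilon\lambda_0\cB^\dagger e)$. This is the mode at $\lambda_1$ obtained from $(\lambda_0,(e,0))$ by \eqref{section}, and by ($*$) it can be reached. Put $I=(r_*,|\lambda_1|]$. For small $\varepsilon$, \eqref{section} shows that modes exist for every modulus in $I$.

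\emph{Step 2: from a mode $(\lambda,X)$ of modulus $r>0$ one can reach every mode $(\lambda',X')$ of the same modulus.} In case (a), the real modes at $r$ form the set where a quadratic form is positive on the linear space $\{(z,w):\cA z+\cB w=rz\}$. This set is connected after identifying $X$ with $-X$. To see this, shrink to zero the component outside the sum of the positive eigenspaces of the form. The claim follows from ($*$).

In case (b), first use ($*$) and \eqref{section} to reach a mode $(\mu,Y)$ with $0<|\mu|<r$. By Lemma \ref{lock}, go on to the state which is $\mu^2Y$ in factors $1,2$ and $\varepsilon'X'$ in factors $3,4$, for a small $\varepsilon'>0$. Then follow
\[
\big(\mu^{k+2}Y,\ \varepsilon'(\lambda')^kX'\big).
\]
The two parts are orthogonal and each satisfies \eqref{safe}, so these steps are admissible. Since $|\mu|<|\lambda'|$, the states converge to $X'$ up to equivalence. Now apply ($*$).

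\emph{Step 3: all modes with modulus in $I$ can be reached.} Let $I'$ be the set of $r\in I$ for which one mode of modulus $r$, and hence every such mode, can be reached from $z^0$. Given $r\in I$, fix a mode $(\lambda,X)$ of modulus $r$. By ($*$), the modes $(t\lambda,X(t\lambda))$ with $t$ real and near $1$ can be reached from one another. So the indicator function of $I'$ is locally constant on $I$. By Step 1, $I'$ is nonempty. Hence $I'=I$ and $\ropt\le r_*$.

\emph{Step 4: termination when $r_*=0$.} Suppose first that $g=G(y,u)\ne y$ for some $(y,u)$, chosen in one factor in case (b). The state $X$ given by $z=\gamma g$, $v=y-z$ and $u$ satisfies $\cA z+\cB w=0$ and $\cC z+\cD w=\kappa(y-g)\neq0$. So $(0,X)$ is a real mode. For small $t>0$, the mode $(t,X(t))$ can be reached by Step 3, and Lemma \ref{lock} steers it to $0$.

It remains to treat the case $G(y,u)\equiv y$. Every mode then satisfies $v=(1-\gamma-\lambda)z/\gamma$ and $p=-\kappa\lambda z$, and hence $|1-\gamma-\lambda|<\rho\gamma$. Modes of arbitrarily small modulus exist, so $1-\gamma\le\rho\gamma$. Since $\|p^0\|=\kappa\|z^1\|$, the choice $v^1=(1-\gamma)z^1/\gamma$, $u^1=0$ is admissible, and it gives $z^2=0$.
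\end{proof}

\begin{cor}
Consider an affine instance for which $q>0$ is an algebraically simple eigenvalue of $\cA$, with spectral projector $\Pi$, and no other eigenvalue has modulus $q$. Then, for all sufficiently small $\xi$,
\[
\ropt=r_*=q-\frac{\|\cC\Pi\cB\|}{q}\sqrt\xi+O(\xi).
\]
\end{cor}
\begin{proof}
The residue $\cC\Pi\cB$ of $\Phi$ at $q$ has rank one. So $f(\lambda)=\log\|(\lambda-q)\Phi(\lambda)\|$ is smooth near $q$, and it is invariant under conjugation. For $\lambda=re^{\mathrm i\vartheta}$ near $q$ with $r<q$, it follows that $|f(\lambda)-f(r)|=O(\vartheta^2)$. On the other hand,
\[
\log\frac{|\lambda-q|}{q-r}\ge\frac12\Big(1-\frac{(q-r)^2}{|\lambda-q|^2}\Big)=\frac{qr(1-\cos\vartheta)}{|\lambda-q|^2}.
\]
Hence $\|\Phi(\lambda)\|\le\|\Phi(r)\|$ within a small fixed disc around $q$. Outside that disc, $\Phi$ is bounded on the circles of radius near $q$, while $\|\Phi(r)\|\to\infty$ as $r\uparrow q$. So for $r<q$ close to $q$, the maximum of $\|\Phi\|$ over $|\lambda|=r$ is attained at $\lambda=r$. Since $r_*\to q$ as $\xi\to0$, condition (a) of Theorem \ref{general} holds for small $\xi$. The expansion follows from $\rho\|\Phi(r_*)\|=r_*$.
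\end{proof}

The last result of this section concerns nonlinear problems.

\begin{cor}\label{local}
Let $\bar z$ be a fixed point of an arbitrary instance of \eqref{problem}.
\begin{itemize}
\item[{\rm(i)}] If $G$ agrees with an affine map near $(\bar z,0)$, then Theorems \ref{barrier}--\ref{general}, under their hypotheses on that map, hold for starting points near $\bar z$.
\item[{\rm(ii)}] Let $m=0$, $S=MM^\top$ and $F_i=\partial f_i$ with $f_i$ polyhedral and convex. Suppose that $\bar z$ is nondegenerate: with $\bar x$ the associated solution, each subgradient produced by \eqref{sweep} at $\bar z$ lies in the relative interior of $\partial f_i(\bar x)$. Then {\rm(i)} applies, and the affine map is conservative.
\item[{\rm(iii)}] Suppose that $G$ is differentiable at $(\bar z,0)$, with invertible derivative in $y$. Form $q$ and $\Phi$ from the derivative. If $0<r<q$ and $\rho\|\Phi(\lambda)\|<r$ for $|\lambda|=r$, then there is $c>0$ such that $\|z^N-\bar z\|\ge cr^N\|z^0-\bar z\|$ for all $N\ge1$ and all runs for which $z^0-\bar z$ is small and lies in a suitable nonempty open cone.
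\end{itemize}
\end{cor}
\begin{proof}
By \eqref{safe} and \eqref{energy}, $\|z^k-\bar z\|^2+\|w^k\|^2\le\|z^0-\bar z\|^2$. So runs that start near $\bar z$ evaluate $G$ only near $(\bar z,0)$. The derivative of $G$ inherits \eqref{coco}, which is the only consequence of \eqref{sweep} used in the theorems. This gives (i).

In (ii), let $V_i$ be the subspace parallel to $\partial f_i(\bar x)$. Near the relevant point, the graph of $\partial f_i$ is a translate of $V_i^\perp\times V_i$. By continuity of the resolvents, $G$ is affine near $\bar z$, and equality holds in \eqref{coco}.

For (iii), take $\bar z=0$ and fix $\varepsilon>0$. If $z^0$ is small, then $g^k=G_0(z^k+v^k+e^k)+G_1u^k$ with $\|e^k\|\le\varepsilon(\|z^k\|+\|w^k\|)$. Replacing $v^k$ by $v^k+e^k$ gives a solution $(X^k)$ of \eqref{system} with the same $z^k$. Extend it and cut it off as in the proof of Theorem \ref{barrier}. The lower bounds used there for $\sigma_k$ change by $O(\varepsilon)(\|X^k\|^2+\|X^{k+1}\|^2)$. For small $\varepsilon$, these errors are absorbed by the term with $\delta>0$ in Lemma \ref{parseval}, and the same conclusion follows.
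\end{proof}

\section{Examples}
We illustrate the results with Douglas--Rachford splitting, that is, $n=2$, $m=0$ and $S=MM^\top$. We take $\gamma=\frac12$. Here $T$ is the composition of the two reflected resolvents. All statements below follow from the theorems, and no numerical experiment is involved.

\subsection{Two subspaces}
Let $F_1$ and $F_2$ be the normal cones of subspaces $U$ and $V$. A principal angle $\varphi$ contributes the eigenvalues $e^{\pm2\mathrm i\varphi}$ of $T$, and hence the level $\sin\varphi$. Any further nonzero level equals $1$. The plain rate $q=c(s_1)$ is the cosine of the Friedrichs angle, as in \cite{BBNPW}, and Theorem \ref{gap} gives the formula stated in the Introduction.

For any $\xi\in(0,1)$, choose $1<K_0<K$ and subspaces whose levels are $K_0^{-\ell},\dots,K_0^{-1}$. Then $q\to1$ as $\ell\to\infty$, and yet a terminating run exists from every starting point. If all planes except the slowest one are deleted, $q$ does not change, but for large $\ell$ the optimal rate becomes $R(K K_0^{-\ell})$, which is close to $1$.

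\subsection{Averaging on a path}
In $\mathbb R^{2\ell}$ with $\ell\ge2$, let $U$ impose $x_{2i-1}=x_{2i}$ for $1\le i\le\ell$, and let $V$ impose $x_{2i}=x_{2i+1}$ for $1\le i<\ell$. Then $U\cap V$ consists of the constant vectors. In the natural orthonormal basis of $U$, the compression to $U$ of the projector onto $V$ is $I-\frac14\mathcal L$, where $\mathcal L$ is the Laplacian of the path with $\ell$ vertices. Also $U^\perp\cap V\ne\{0\}$. The levels are therefore
\[
s_i=\sin\frac{i\pi}{2\ell},\qquad i=1,\dots,\ell .
\]
Their consecutive ratios decrease, and the first one is $2\cos\frac\pi{2\ell}$. So there is a sharp transition at $K=2$, that is, at $\xi=\frac19$.

For fixed $\xi>\frac19$, exact termination is possible from every starting point, and it takes $\Theta(\ell^2)$ steps from the worst one. For fixed $\xi<\frac19$ and large $\ell$,
\[
\ropt=1-\frac{K\pi^2}{8\ell^2}+O(\ell^{-4}),\qquad q=1-\frac{\pi^2}{8\ell^2}+O(\ell^{-4}).
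\]
In that range, no admissible rule can halve the asymptotic number of iterations per digit from the worst starting point.

\subsection{A strongly monotone instance}
Let $F_2=0$, and let $F_1$ be a positive multiple of $\Id$ for which $T=t\Id$ with $0<t<1$. Then
\[
q=\frac{1+t}2,\qquad\Phi(\lambda)=\frac{q\lambda-t}{\lambda-q}\Id ,
\]
and $\|\Phi(\lambda)\|=\sqrt t$ on the circle $|\lambda|=\sqrt t$. Theorem \ref{barrier} gives $\ropt\ge\sqrt t$ for every $\xi<1$. Since $\log\sqrt t/\log q\to1$ as $t\uparrow1$, the possible gain vanishes as this instance becomes slow, however generous the safeguard is. Instances with the same plain rate can thus range from exact termination to almost no improvement.

\end{document}
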